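\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{alg}{Algorithm}
\newcommand{\G}{\mathcal G}
\newcommand{\val}{\mathsf{val}}
\newcommand{\lo}{\mathsf{low}}
\newcommand{\eps}{\varepsilon}

\title{An Inner Point Approach to Objective Improvement\\ for Discounted Payoff Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objective improvement, due to Dell'Erba, Dumas, and Schewe, solves discounted payoff games symmetrically. It keeps one inequation per edge and reduces the total slack of the edges that the players currently select. The only bound given for it is the number of strategies.
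We present a randomised variant that moves through the interior of the same polyhedron and scales each slack by a factor in $[1/2,1]$. On every game with $n$ vertices, $m$ edges, and discount factors at most $1-1/H$, it finds the exact valuation after an expected $O(mnH\log m\log(2H))$ switches, each costing $O(m)$ arithmetic operations. The bound is independent of the weights.
In contrast, from a worst-case initial strategy the original algorithm solves $2^{\Omega(n)}$ linear programs on games with discount factor $1-1/n$, whichever local updates it applies between them. Our variant needs an expected $O(n^3\log^2 n)$ switches on these games.
We also show that its dependence on $H$ is optimal up to logarithmic factors, in the worst case, among methods that decrease such an objective, with fixed factors of bounded ratio, along straight segments of the polyhedron.
\end{abstract}

\section{Introduction}\label{sec:intro}

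We consider discounted payoff games, in which a maximiser and a minimiser build an infinite path in a weighted graph and compete over the discounted sum of its weights. Parity and mean-payoff games reduce to them \cite{ZP96,Jur98}, which links their solution to verification and synthesis. We write $n$ and $m$ for the numbers of vertices and edges. The \emph{horizon} of a game is $H=1/(1-\lambda^*)$, where $\lambda^*$ is its largest discount factor.

The classic methods are value iteration \cite{Sha53} and strategy improvement. The latter needs $O(mH\log(nH))$ iterations, regardless of the weights \cite{HMZ13}. The complexity of the problem itself has recently been settled. A search procedure by OpenAI \cite{Ope26} (see also \cite{Com26}) solves these games in polynomial time, and for a uniform discount factor the number of operations can be made polynomial in $n$ and $m$ alone \cite{LXF26}. The explicit bounds reported for this approach have a very high degree, so it remains of interest to know what simple pivoting methods can achieve.

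Dell'Erba, Dumas, and Schewe \cite{DDS23,DDS26} introduced such a method, \emph{objective improvement}, which makes no distinction between the players. Its constraint system is fixed, and the current strategies only determine the objective function. Their main result is that the algorithm terminates with the correct valuation. They leave two questions open: which non-trivial bounds hold for its update rules, and whether it can be made into an inner point method, possibly a polynomial one.

Some related methods have been analysed before. Kozachinskiy \cite{Koz21} walks on the boundary of the same polyhedron and needs $2^{O(n)}$ steps when the discount factor is uniform. Fearnley, Jurdzi\'nski, and Savani \cite{FJS10} apply Lemke's algorithm and show that it takes exponential time for a particular covering vector. Hansen and Ibsen-Jensen \cite{HI13} study inner point methods for the associated complementarity problem. Their time bounds depend on the bit length of the input, and their lower bounds concern condition numbers.

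This paper addresses both questions, with three results.
\begin{enumerate}
\item We give a symmetric, randomised inner point version of objective improvement. It solves every game exactly, with an expected $O(mnH\log m\log(2H))$ switches of single edges (Theorem~\ref{thm:upper}). The discount factors may differ between edges, and the game may be degenerate.
\item From a worst-case initial strategy, the original algorithm solves exponentially many linear programs under \emph{every} local update rule, already for $H=n$ and outdegree two (Theorem~\ref{thm:local} and Corollary~\ref{cor:local}). Our version is therefore exponentially faster on these games.
\item The dependence on $H$ in the first result is optimal up to logarithmic factors for \emph{descents}, which lower the objective along straight segments, with fixed scaling factors of bounded ratio (Theorem~\ref{thm:descent}). This holds from a worst-case start. It also holds from every start with a large objective value if the descent stays away from the boundary.
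\end{enumerate}
These are results about objective improvement. Our algorithm is polynomial only when $H$ is, and we do not claim a better running time for solving games by arbitrary means.

Our proofs build on several earlier ideas. The parametric path is in the spirit of Lemke's algorithm, and finding its start by an auxiliary path is standard \cite{NN94}. Resampling one edge to count breakpoints is familiar from smoothed analysis \cite{BCM15,LS24}, and charging progress to the optimal slacks of the edges follows \cite{Ye11,HMZ13}. The lower bounds use repeated folding by minima and maxima, which also underlies the winding central paths of Allamigeon, Benchimol, Gaubert, and Joswig \cite{ABGJ18}. See \cite{SLC26} for a recent bound of that kind for Markov decision processes.

\subsection*{Organisation of the Paper}
Section~\ref{sec:prelim} fixes the notation and recalls objective improvement, and Section~\ref{sec:outline} explains the ideas on a small game. We present the algorithm in Section~\ref{sec:inner} and bound its switches in Section~\ref{sec:count}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:discuss} discusses what remains open.

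\section{Preliminaries}\label{sec:prelim}

A \emph{discounted payoff game} $\G=(V_{\min},V_{\max},E,w,\lambda)$ consists of a finite directed graph $(V,E)$ without sinks, a partition of $V$ into minimiser and maximiser vertices, weights $w_e\in\mathbb R$, and discount factors $\lambda_e\in[0,1)$. We assume $m\ge2$. The outcome of a play $e_0e_1\ldots$ is $\sum_i w_{e_i}\prod_{j<i}\lambda_{e_j}$.

A \emph{strategy} $\sigma$ is always joint: it selects an outgoing edge $\sigma(v)$ at every vertex $v$. We write $e\in\sigma$ for the selected edges, and $\val_\sigma(v)$ for the outcome of the resulting play from $v$. To \emph{switch} to an edge is to select it in place of the current edge at its source.

Let $\eps_v=1$ for $v\in V_{\max}$ and $\eps_v=-1$ for $v\in V_{\min}$. The \emph{offset} of an edge $e=(v,u)$ at $x\in\mathbb R^V$ is
\[
 s_e(x)=\eps_v\bigl(x(v)-w_e-\lambda_e x(u)\bigr).
\]
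We call $x$ a \emph{solution} if $s_e(x)\ge0$ for all edges, and we call $e$ \emph{sharp} at $x$ if $s_e(x)=0$. The valuation $\val_\G$ is the only solution at which every vertex has a sharp outgoing edge \cite{Sha53,ZP96}. A strategy is \emph{co-optimal} if all its edges are sharp at $\val_\G$ or, equivalently, if $\val_\sigma$ is a solution.

All norms are maximum norms. Changing each weight by at most $\delta$ changes every outcome by at most $H\delta$. The same bound thus applies to $\val_\G$ and to each $\val_\sigma$. We count exact arithmetic operations and comparisons, and drawing a random real number counts as one operation.

\subsection{Objective improvement}

Let $R\ge1$, and fix a \emph{factor} $\alpha_e\in[1/R,1]$ for every edge. The objective function of $\sigma$ is
\[
 f_\sigma(x)=\sum_{e\in\sigma}\alpha_e s_e(x).
\]
The objective of \cite{DDS26} is the case $R=1$; factors on the offsets occur in the conference version \cite{DDS23}. For a solution $x$, we have $f_\sigma(x)=0$ if, and only if, $x=\val_\G$ and $\sigma$ is co-optimal.

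The \emph{original algorithm} \cite[Algorithm~2]{DDS26} starts with some strategy $\sigma$ and computes a solution $x$ that minimises $f_\sigma$. It stops if $f_\sigma(x)=0$, and otherwise updates $\sigma$ and repeats.

A \emph{basis} of a solution is a set of $n$ sharp edges with linearly independent inequations. Two solutions are \emph{neighbours} if they have bases that share $n-1$ edges.

\begin{defi}[Local Update]
An update from $\sigma$ to $\sigma'$ at $x$ is \emph{local} if $f_{\sigma'}(y)\le f_\sigma(x)$ for some $y$ that is $x$ or a neighbour of $x$.
\end{defi}

This covers all updates in \cite[Sections 5.1--5.3]{DDS26}: improvements at any set of vertices, global improvements, switches to stale edges, and strategies read off from a neighbouring solution. Some restriction is needed for a lower bound, because an unrestricted update could return a co-optimal strategy at once.

Our second notion allows for inner points, and for updates before a linear program has been solved to optimality.

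\begin{defi}[Descent]
A \emph{descent with $k$ segments} consists of solutions $x_0,\dots,x_k$ and strategies $\sigma_1,\dots,\sigma_k$ such that
\[
 f_{\sigma_1}(x_0)\ge f_{\sigma_1}(x_1)\ge f_{\sigma_2}(x_1)\ge f_{\sigma_2}(x_2)\ge\dots\ge f_{\sigma_k}(x_k)=0 .
\]
It is \emph{$\gamma$-central} if $s_e(x)\ge f_{\sigma_i}(x)/\gamma$ for all $i$, all edges $e$, and both $x\in\{x_{i-1},x_i\}$.
\end{defi}

\section{Outline and Motivating Example}\label{sec:outline}

Consider a game with a uniform discount factor $\lambda>1/2$ and three vertices. A maximiser vertex $a$ and a minimiser vertex $b$ each have only a self-loop of weight $0$. A minimiser vertex $c$ has an edge of weight $0$ to $a$ and an edge of weight $\lambda$ to $b$. The valuation is $0$ everywhere.

For a solution $x$, put $t=x(a)-x(b)\ge0$. The offsets of the two loops sum to $(1-\lambda)t$. Since $x(c)\le\lambda x(a)$, the offset of $(c,b)$ is at least $\lambda(1-t)$. If $\sigma$ selects this edge and $R=1$, then the least objective value for a given $t$ is
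\[
 (1-\lambda)t+\lambda\max(0,1-t).
\]
The linear program therefore stops at $t=1$, where the better successor of $c$ changes. Going further would gain $1-\lambda$ per unit and cost $\lambda$ per unit. In Section~\ref{sec:lower}, we stack such choices so that the best successors change at exponentially many values of $t$.

Our algorithm instead keeps every offset above a random multiple of a parameter $\mu$, which it lowers to $0$. In the example, $t$ is then of order $H\mu$, and the point at which $c$ changes its choice is displaced by a random amount of order $\mu$. Intuitively, this hides all structure finer than $\mu$, so that a vertex changes its choice only about $H$ times while $\mu$ halves. Section~\ref{sec:count} proves a bound of this kind and shows that few scales of $\mu$ matter.

\subsection{Comparison with the original algorithm}

Both algorithms retain all inequations and change only the selected edges. Both are symmetric: swapping the players and negating the weights and valuations preserves every offset. Table~\ref{tab:compare} lists the differences.

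\begin{table}[ht]
\centering
\begin{tabular}{l||l|l}
 & \textbf{Original, with local updates} & \textbf{Inner point version}\\ \hline
intermediate solutions & corners & inner points\\
factors & $1$ & random, in $[1/2,1]$\\
one step & a linear program & $O(m)$ operations\\
steps for $H=n$, $m\le2n$ & $2^{\Omega(n)}$ in the worst case & $O(n^3\log^2n)$ expected
\end{tabular}
\caption{The two forms of objective improvement.}\label{tab:compare}
\end{table}

\section{Inner Point Objective Improvement}\label{sec:inner}

In this section, we define the path that the algorithm follows and show how to trace it.

For $\rho\in[1,2]^E$, we use the factors $\alpha_e=1/\rho_e$. For $\mu\ge0$, let $\G_\mu$ be the game in which each edge $e=(v,u)$ has weight $w_e+\eps_v\mu\rho_e$. Its offsets are $s_e-\mu\rho_e$. We call $x_\mu=\val_{\G_\mu}$ the \emph{central path} of $\G$, and we put
\[
 J_\sigma=\{\mu\ge0\mid \sigma\text{ is co-optimal in }\G_\mu\}.
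\]
The characterisation of the valuation gives the following.

\begin{obs}\label{obs:path}
Every edge satisfies $s_e(x_\mu)\ge\mu\rho_e\ge\mu$. If $\mu\in J_\sigma$, then $s_e(x_\mu)=\mu\rho_e$ for all $e\in\sigma$, and thus $f_\sigma(x_\mu)=n\mu$.
\end{obs}

Let $d_\sigma$ be the value of $\sigma$ for the weights $\eps_v\rho_e$, so that $\|d_\sigma\|\le2H$. The value of $\sigma$ in $\G_\mu$ is $\val_\sigma+\mu d_\sigma$. At this point, the offset of $e=(v,u)$ in $\G_\mu$ is $A^\sigma_e+\mu B^\sigma_e$, where
\[
 A^\sigma_e=s_e(\val_\sigma),\qquad
 B^\sigma_e=\eps_v\bigl(d_\sigma(v)-\lambda_e d_\sigma(u)\bigr)-\rho_e .
\]
Both numbers are $0$ for $e\in\sigma$, and $B^\sigma_e$ does not depend on the weights. We obtain
\begin{equation}\label{eq:J}
 J_\sigma=\{\mu\ge0\mid A^\sigma_e+\mu B^\sigma_e\ge0\text{ for all }e\notin\sigma\}.
\end{equation}
These finitely many closed intervals cover $[0,\infty)$. A number $\mu>0$ that lies in more than one of them is a \emph{breakpoint}.

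We draw the numbers $\rho_e$ independently, with density
\[
 \varphi(r)=\frac{m^{2-r}\ln m}{m-1}\quad\text{for }r\in[1,2],\qquad \varphi(r)=0\quad\text{otherwise}.
\]

\begin{lem}\label{lem:generic}
Almost surely, $B^\sigma_e\ne0$ for all $\sigma$ and all $e\notin\sigma$, and every breakpoint lies in exactly two intervals. These extend from it in opposite directions, and their strategies differ at a single vertex.
\end{lem}

\begin{proof}
For $e\notin\sigma$, the vector $d_\sigma$ does not depend on $\rho_e$. Hence $B^\sigma_e\ne0$ almost surely, and $A^\sigma_e+\mu B^\sigma_e$ has a single root. Let $e'\notin\sigma$ be another edge. The root does not depend on $\rho_{e'}$. If it is positive, then only one value of $\rho_{e'}$ makes it a root for $e'$ as well. Almost surely, therefore, no two inequations in \eqref{eq:J} are equations for the same $\sigma$ and the same $\mu>0$.

At a breakpoint $\mu\in J_\sigma$, exactly one edge outside $\sigma$ is thus sharp at the valuation of $\G_\mu$. The co-optimal strategies are then $\sigma$ and the strategy $\sigma'$ obtained by switching to this edge. For each of the two, an inequation in \eqref{eq:J} with non-zero slope is an equation at $\mu$, so $\mu$ is an endpoint of both intervals. All other intervals are closed and avoid $\mu$. Hence $J_\sigma\cup J_{\sigma'}$ contains a neighbourhood of $\mu$.
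\end{proof}

We want to follow the central path from large $\mu$ down to $0$. Its first strategy does not depend on the weights. We can therefore find it by following the path of a trivial game in the opposite direction.

\begin{alg}[Inner Point Objective Improvement]\label{alg:ip}
The input is a game $\G$, and the output is its valuation together with a co-optimal strategy.
\begin{enumerate}
\item Draw $\rho$ and choose any strategy $\sigma$. Let $\G^\circ$ be $\G$ with weight $0$ on the edges of this strategy and weight $-\eps_v$ on every other edge $(v,u)$.
\item While some edge has $B^\sigma_e<0$, switch to such an edge with minimal $-A^\sigma_e/B^\sigma_e$. Here $A^\sigma_e$ is computed in $\G^\circ$.
\item While some edge has $A^\sigma_e<0$, switch to such an edge with maximal $-A^\sigma_e/B^\sigma_e$. Here $A^\sigma_e$ is computed in $\G$.
\item Return $\val_\sigma$ and $\sigma$.
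\end{enumerate}
\end{alg}

\begin{thm}\label{thm:correct}
Almost surely, Algorithm~\ref{alg:ip} returns $\val_\G$ and a co-optimal strategy. It makes one switch for each breakpoint of $\G^\circ$ and of $\G$, using $O(m)$ operations per switch. Line~3 traces an $n$-central descent for $R=2$, in which all solutions except the last are inner points.
\end{thm}

\begin{proof}
Assume that Lemma~\ref{lem:generic} holds for both games. In $\G^\circ$, the initial strategy has $A^\sigma_e=1$ for all $e\notin\sigma$, so its interval contains all small $\mu$. By \eqref{eq:J}, Line~2 finds the upper end of the current interval and the edge that becomes sharp there. By Lemma~\ref{lem:generic}, the switch leads to the next interval. The loop ends with a strategy that has $B^\sigma_e>0$ for all $e\notin\sigma$.

The interval of this strategy in $\G$ therefore contains all large $\mu$. Whenever $J_\sigma$ is non-empty, $A^\sigma_e<0$ implies $B^\sigma_e>0$. Line~3 thus finds the lower end of the current interval and passes to the interval below it. The loop ends when $0\in J_\sigma$, that is, when $\sigma$ is co-optimal in $\G$.

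Take the points $x_\mu$ for any one positive $\mu$ above all breakpoints, for the breakpoints in decreasing order, and for $\mu=0$. By Observation~\ref{obs:path}, they form a descent with the stated properties. Finally, $\val_\sigma$ and $d_\sigma$ can be computed in $O(n)$ operations, first on the cycles of $\sigma$ and then on the trees leading to them. All ratios then take $O(m)$ operations.
\end{proof}

\section{Counting the Switches}\label{sec:count}

We bound the number of breakpoints in two steps. We first bound, for every $\rho$, how fast a small offset can change relative to $\mu$. We then use the randomness of $\rho$ to turn this speed into an expected number of breakpoints.

\subsection{The Speed of the Central Path}

Let $c_e=s_e(\val_\G)\ge0$. For $\mu>0$, define
\[
 \psi(\mu)=\max\bigl\{\min(4,c_e/\mu)\mid e\in E,\ c_e\le6H\mu\bigr\}.
\]
The set is non-empty because some edges have $c_e=0$. The function $\psi$ does not depend on $\rho$. Bounding the maximum by the sum gives
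\begin{equation}\label{eq:scales}
 \int_0^\infty\frac{\psi(\mu)}{\mu}\,d\mu
 \le\sum_{e:\,c_e>0}\left(\int_{c_e/(6H)}^{c_e/4}\frac{4}{\mu}\,d\mu+\int_{c_e/4}^\infty\frac{c_e}{\mu^2}\,d\mu\right)
 \le4m\ln(5H).
\end{equation}

\begin{lem}\label{lem:speed}
Let $\rho\in[1,2]^E$ and $0<\mu\in J_\sigma$. Every edge $e$ with $s_e(x_\mu)\le2\mu$ satisfies $|A^\sigma_e|\le4H\mu\,\psi(\mu)$.
\end{lem}

\begin{proof}
The weights of $\G_\mu$ and $\G$ differ by at most $2\mu$, so $\|x_\mu-\val_\G\|\le2H\mu$. An edge $e'$ with $s_{e'}(x_\mu)\le2\mu$ thus has $c_{e'}\le2\mu+4H\mu\le6H\mu$. This applies to $e$ and to all edges of $\sigma$, so they all occur in the definition of $\psi(\mu)$. By distinguishing whether $c_e\le4\mu$, we get $c_e\le\frac32H\mu\,\psi(\mu)$.

From $x_\mu=\val_\sigma+\mu d_\sigma$ we have $\|\val_\sigma-\val_\G\|\le4H\mu$. Moreover, $\val_\G$ is the value of $\sigma$ once the weight of each $e'\in\sigma$ is changed by $\pm c_{e'}$, so the same norm is at most $H\max_{e'\in\sigma}c_{e'}$. Together, these bounds give $\|\val_\sigma-\val_\G\|\le H\mu\,\psi(\mu)$. The claim follows from $|A^\sigma_e|\le c_e+2\|\val_\sigma-\val_\G\|$.
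\end{proof}

\subsection{The Expected Number of Breakpoints}

For $r\in[1,2]$, we have $\Pr[\rho_e>r]=(m^{2-r}-1)/(m-1)$. Hence, for all real $r$,
\begin{equation}\label{eq:hazard}
 \varphi(r)\le\Bigl(\Pr[\rho_e>r]+\frac1{m-1}\Bigr)\ln m .
\end{equation}
This will let us charge a breakpoint of an edge to the probability that the edge is selected.

\begin{lem}\label{lem:count}
For every game, the expected number of breakpoints is at most $8m(n+2)H\ln m\,\ln(5H)$.
\end{lem}

\begin{proof}
Let $E'$ be the set of edges whose source has at least two outgoing edges. For $e\in E'$, let $x^{-e}_\mu$ be the valuation of $\G_\mu$ with $e$ removed, and put
\[
 g_e(\mu)=s_e(x^{-e}_\mu)/\mu\qquad(\mu>0).
\]
This function does not depend on $\rho_e$. Uniqueness of the valuation gives two facts.
\begin{enumerate}
\item[(i)] If $\rho_e\le g_e(\mu)$, then $x_\mu=x^{-e}_\mu$.
\item[(ii)] If some co-optimal strategy of $\G_\mu$ avoids $e$, then $x_\mu=x^{-e}_\mu$, and hence $\rho_e\le g_e(\mu)$.
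\end{enumerate}
At a breakpoint $\mu$, two edges are exchanged. Each is sharp in $\G_\mu$ and is avoided by a co-optimal strategy. By (ii), each satisfies $g_e(\mu)=\rho_e$. Writing $N_e$ for the number of solutions $\mu>0$ to this equation, there are thus at most $\frac12\sum_{e\in E'}N_e$ breakpoints.

Fix all entries of $\rho$ other than $\rho_e$. Then $(0,\infty)$ splits into finitely many intervals, on each of which one strategy $\sigma$ is co-optimal in $\G_\mu$ without $e$. On such an interval, $g_e(\mu)$ is $A^\sigma_e/\mu$ plus a constant. A constant piece almost surely misses $\rho_e$. A strictly monotone piece meets $\rho_e$ at most once, with probability equal to the integral of $\varphi$ over its range. The conditional expectation of $N_e$ is therefore
\[
 \int_0^\infty\varphi(g_e(\mu))\,|g_e'(\mu)|\,d\mu .
\]
Only points with $1\le g_e(\mu)\le2$ contribute. At such a point, replace $\rho_e$ by $1$, which changes neither $g_e$ nor $A^\sigma_e$. By (i), the strategy $\sigma$ is then co-optimal in $\G_\mu$, and $s_e(x_\mu)\le2\mu$. Lemma~\ref{lem:speed} yields
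\[
 |g'_e(\mu)|=|A^\sigma_e|/\mu^2\le4H\psi(\mu)/\mu .
\]
The expected number of breakpoints is thus at most
\begin{equation}\label{eq:total}
 2H\int_0^\infty\frac{\psi(\mu)}{\mu}\sum_{e\in E'}\mathbb E\bigl[\varphi(g_e(\mu))\bigr]\,d\mu .
\end{equation}
By (ii), an edge with $\rho_e>g_e(\mu)$ belongs to every co-optimal strategy of $\G_\mu$, so there are at most $n$ such edges. As $\rho_e$ and $g_e(\mu)$ are independent, \eqref{eq:hazard} gives
\[
 \sum_{e\in E'}\mathbb E\bigl[\varphi(g_e(\mu))\bigr]
 \le\Bigl(\sum_{e\in E'}\Pr[\rho_e>g_e(\mu)]+\frac m{m-1}\Bigr)\ln m\le(n+2)\ln m .
\]
Inserting this and \eqref{eq:scales} into \eqref{eq:total} proves the claim.
\end{proof}

Applying Lemma~\ref{lem:count} to $\G^\circ$ and to $\G$, and using Theorem~\ref{thm:correct}, we obtain our upper bound.

\begin{thm}\label{thm:upper}
On every discounted payoff game, Algorithm~\ref{alg:ip} almost surely returns the valuation and a co-optimal strategy. The expected number of switches is at most
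\[
 16\,m(n+2)H\ln m\,\ln(5H),
\]
and each switch takes $O(m)$ operations.
\end{thm}

\section{Lower Bounds}\label{sec:lower}

In this section, we use one family of games to bound both the original algorithm and descents from below.

\subsection{Folding Games}

Fix integers $q,h\ge1$ and a uniform discount factor $\lambda\in(0,1)$, and let $T=(2q)^h$. The game $\G(q,h,\lambda)$ has layers $0,\dots,2h$. Layer $0$ consists of a maximiser vertex $a_0$ and a minimiser vertex $b_0$, each with only a self-loop of weight $0$. Every other edge $e$ leads from some layer $i$ to layer $i-1$. It has an integer \emph{label} $z_e$ and weight $\lambda^iz_e$.

For $j=1,\dots,h$, layer $2j$ contains a maximiser vertex $a_j$ and a minimiser vertex $b_j$. With $\ell=(2q)^{h-j}$, we connect them to $a_{j-1}$ and $b_{j-1}$ according to the expressions
\begin{equation}\label{eq:fold}
\begin{aligned}
 a_j&=\max_{0\le k<q}\ \min\bigl(a_{j-1}-k\ell,\ b_{j-1}+(k+1)\ell\bigr),\\
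 b_j&=\min_{0\le k<q}\ \max\bigl(b_{j-1}+k\ell,\ a_{j-1}-(k+1)\ell\bigr).
\end{aligned}
\end{equation}
Each inner minimum or maximum is a vertex of the corresponding player in layer $2j-1$, and its two edges carry the displayed constants as labels. The edges from $a_j$ and $b_j$ to these vertices have label $0$.

Finally, for each vertex $v$ defined so far and each pair of distinct edges leaving $v$, we add a \emph{guard}. It lies in the layer of $v$, belongs to the other player, and has copies of the two edges. No edge enters a guard. The game has $h(q+1)(q+2)+2$ vertices, and for $q=1$ its outdegree is at most two.

For a strategy $\sigma$ and a real number $t$, define $\xi^\sigma_t$ by $\xi^\sigma_t(a_0)=t$, $\xi^\sigma_t(b_0)=0$, and $\xi^\sigma_t(v)=z_e+\xi^\sigma_t(u)$ for all other edges $e=(v,u)\in\sigma$. For each edge $e=(v,u)$ that is not a loop, put
\[
 \theta^\sigma_e(t)=\eps_v\bigl(\xi^\sigma_t(v)-z_e-\xi^\sigma_t(u)\bigr).
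\]
This is an affine function with an integer constant term and slope $-1$, $0$, or $1$. Let $I_\sigma$ be the interval of all $t\ge0$ at which all these functions are non-negative. If it is non-empty, its minimum $\lo(\sigma)$ is an integer.

\begin{lem}\label{lem:saw}
Every $t\ge0$ lies in some $I_\sigma$. If $p\le T$ and $I_\sigma$ contains a number that is at least $p$, then $\lo(\sigma)\ge p-1$.
\end{lem}

\begin{proof}
Let $\xi_t$ result from evaluating all minima and maxima layer by layer, using the labels and starting from $a_0=t$ and $b_0=0$. We have $t\in I_\sigma$ exactly when $\sigma$ attains all these extrema, and then $\xi^\sigma_t=\xi_t$. This shows the first claim.

Let $D_j=\xi_t(a_j)-\xi_t(b_j)$, and suppose that $D=D_{j-1}$ lies in $[2k\ell,(2k+2)\ell]$ with $0\le k<q$. Both outer extrema in \eqref{eq:fold} are then attained at index $k$. After subtracting $\xi_t(b_{j-1})$, the values of $(a_j,b_j)$ are $(D-k\ell,\,k\ell)$ on the first half of this range and $((k+1)\ell,\,D-(k+1)\ell)$ on the second half. Thus $D_j\in[0,\ell]$ is the distance from $D$ to the nearest multiple of $2\ell$.

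By induction, for $t\in[0,T]$, the number $D_h$ is the distance from $t$ to the nearest even integer. It is also an affine function of $t$ on $I_\sigma$. Hence $I_\sigma\cap[0,T]$ has length at most $1$, which gives the second claim.
\end{proof}

We fix a strategy $\sigma_0$ with $T\in I_{\sigma_0}$, so that $T-1\le\lo(\sigma_0)\le T$.

In \cite[Section 5.4]{DDS26}, degeneracy is removed by adding small noise to the weights. To cover this, we work in an arbitrary \emph{$\eta$-perturbation} of $\G(q,h,\lambda)$, in which each weight is changed by at most $\eta\ge0$. Offsets and solutions refer to the perturbed game, while $\theta^\sigma_e$ and $I_\sigma$ keep their meaning. The constants in terms $O(\eta)$ depend only on $q$, $h$, $\lambda$, and $R$.

For a solution $x$, let $t(x)\ge0$ be $H$ times the sum of the offsets of the two loops. Then $t(x)=x(a_0)-x(b_0)+O(\eta)$. Let $C_\sigma(x)$ be the sum of the offsets of all other edges of $\sigma$, and put $K_\sigma(x)=2\lambda^{-2h}C_\sigma(x)$.

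\begin{lem}\label{lem:round}
For all sufficiently small $\eta$, every solution $x$ and every strategy $\sigma$ satisfy the following.
\begin{enumerate}
\item[(a)] If $K_\sigma(x)\le1/4$, then $I_\sigma$ contains every integer nearest to $t(x)$.
\item[(b)] If $I_\sigma\ne\emptyset$, then $\lo(\sigma)\le t(x)+K_\sigma(x)+O(\eta)$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $t=t(x)$, and put $\bar x(v)=\lambda^i(x(b_0)+\xi^\sigma_t(v))$ for $v$ in layer $i$. On layer $0$, the vectors $x$ and $\bar x$ agree up to $O(\eta)$. Every edge $e=(v,u)\in\sigma$ other than the loops satisfies
\[
 x(v)-\bar x(v)=\eps_vs_e(x)+\lambda\bigl(x(u)-\bar x(u)\bigr)+O(\eta).
\]
Following $\sigma$ down the layers gives $\|x-\bar x\|\le C_\sigma(x)+O(\eta)$. An edge $e$ leaving layer $i\ge1$ has $s_e(\bar x)=\lambda^i\theta^\sigma_e(t)+O(\eta)$ and $s_e(x)\ge0$. Therefore
\[
 \theta^\sigma_e(t)\ge-K_\sigma(x)-O(\eta).
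\]
For (a), let $k$ be an integer nearest to $t$. Each $\theta^\sigma_e(k)$ is an integer of value at least $-3/4-O(\eta)$, and is thus non-negative. For (b), either $\lo(\sigma)=0$, or one of the functions $\theta^\sigma_e$ is $t\mapsto t-\lo(\sigma)$.
\end{proof}

\subsection{Local Updates}

The guards ensure that a single basis change cannot pass a point at which the best successors change.

\begin{lem}\label{lem:guard}
Let $x$ and $y$ be neighbours with $t(x)\ne t(y)$. Then there is a strategy $\tau$ such that $K_\tau(x)\le K_\sigma(x)+O(\eta)$ and $K_\tau(y)\le K_\sigma(y)+O(\eta)$ for all strategies $\sigma$.
\end{lem}

\begin{proof}
The $n-1$ shared basis edges define a line through $x$ and $y$. Suppose that none of them leaves some guard. The variable of this guard then occurs in none of their equations, so it is the only variable that changes along the line. This contradicts $t(x)\ne t(y)$. Every guard therefore has an edge that is sharp at both $x$ and $y$.

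Consider the guard of two edges $e,e'$, and suppose that its copy of $e'$ is sharp at both points. As the guard belongs to the other player, the inequation for its copy of $e$ gives $s_e\le s_{e'}+O(\eta)$ at both points.

Let $\tau(v)$ minimise $s_e(x)+s_e(y)$ over the edges $e$ leaving $v$. We claim that $s_{\tau(v)}\le s_e+O(\eta)$ holds at both points for every such $e$. At a guard, the minimum is $0$. At any other vertex, the previous paragraph gives either the claim, or $s_e\le s_{\tau(v)}+O(\eta)$ at both points. In the latter case, the claim follows from the minimality of the sum. Summing over the vertices proves the lemma.
\end{proof}

\begin{thm}\label{thm:local}
Let $16R(1-\lambda)\le\lambda^{2h}$. There is an $\eta>0$ such that the following holds for every $\eta$-perturbation of $\G(q,h,\lambda)$ and all factors in $[1/R,1]$. Every run of the original algorithm that starts with $\sigma_0$ and makes only local updates solves more than $(2q)^h/2$ linear programs.
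\end{thm}

\begin{proof}
Let $\beta$ be the smaller of the two loop factors, divided by $H$, and put $F_\sigma=f_\sigma/\beta$. For all solutions $x$, we have $f_\sigma(x)\ge\beta t(x)+C_\sigma(x)/R$. Since $\beta\le1-\lambda$, the assumption gives
\begin{equation}\label{eq:F}
 F_\sigma(x)\ge t(x)+8K_\sigma(x).
\end{equation}

Suppose that the current strategy $\sigma$ has $I_\sigma\ne\emptyset$ and $p=\lo(\sigma)\le T$. We first locate the optimum of its linear program. Give a loop with the smaller factor the offset $p/H$, make the other loop sharp, and evaluate the higher layers by their minima and maxima. This is a solution. As $p\in I_\sigma$, all other edges of $\sigma$ have offset $O(\eta)$ in it. The optimal solution $x$ therefore has $F_\sigma(x)\le p+O(\eta)$. With \eqref{eq:F} and Lemma~\ref{lem:round}(b), this gives
\begin{equation}\label{eq:opt}
 K_\sigma(x)=O(\eta),\qquad t(x)=p+O(\eta),\qquad F_\sigma(x)=p+O(\eta).
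\end{equation}

Now consider a local update to $\sigma'$, witnessed by $y$, and put $\Delta=p-t(y)$. From $F_{\sigma'}(y)\le F_\sigma(x)$ and \eqref{eq:F}, we get
\begin{equation}\label{eq:step}
 8K_{\sigma'}(y)\le\Delta+O(\eta).
\end{equation}
We claim that $\Delta\le8/7+O(\eta)$. This is clear if $t(y)=t(x)$. Otherwise, take $\tau$ from Lemma~\ref{lem:guard}. Then $K_\tau(x)=O(\eta)$, so $p\in I_\tau$ by Lemma~\ref{lem:round}(a), and $\lo(\tau)\ge p-1$ by Lemma~\ref{lem:saw}. Lemma~\ref{lem:round}(b) now gives
\[
 K_{\sigma'}(y)\ge K_\tau(y)-O(\eta)\ge\Delta-1-O(\eta).
\]
Together with \eqref{eq:step}, this proves the claim.

It follows that $K_{\sigma'}(y)\le1/7+O(\eta)$. For small $\eta$, Lemma~\ref{lem:round}(a) shows that $I_{\sigma'}$ contains an integer nearest to $t(y)$, and this integer is at least $p-1$. By Lemma~\ref{lem:saw}, $\lo(\sigma')\ge p-2$. By Lemma~\ref{lem:round}(b) and \eqref{eq:step}, the integer $\lo(\sigma')$ is at most $p+O(\eta)$, and hence at most $p$. Our assumption on $\sigma$ thus carries over to $\sigma'$.

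The run starts with $\lo(\sigma_0)\ge T-1$, and each update lowers this number by at most $2$. By \eqref{eq:opt}, the run can stop only when the number is $0$. It therefore solves at least $1+(T-1)/2$ linear programs.
\end{proof}

\begin{cor}\label{cor:local}
Fix $R\ge1$. From a worst-case initial strategy, the original algorithm with local updates solves
\begin{enumerate}
\item more than $2^{(n-8)/6}$ linear programs on games with $n=6h+2\ge24R$ vertices, outdegree at most two, and discount factor $1-1/n$; and
\item $\Omega(n^{h/2})$ linear programs for infinitely many $n$, for every fixed discount factor $1-1/H$ with $h=\lfloor\frac12(H-1)\ln\frac H{16R}\rfloor\ge1$.
\end{enumerate}
\end{cor}

\begin{proof}
For the first claim, take $q=1$ and use $\lambda^{2h}\ge1-2h/n>2/3\ge16R/n$. For the second, $\ln(1/\lambda)\le1/(H-1)$ gives $\lambda^{2h}\ge16R/H$. We then let $q$ grow, with $n=\Theta(q^2)$.
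\end{proof}

\subsection{Descents}

Algorithm~\ref{alg:ip} escapes Theorem~\ref{thm:local} by keeping its offsets positive. For a large horizon, however, the objective can be small while $t$ is still large, and a descent then has no room for large offsets.

\begin{thm}\label{thm:descent}
Let $R,\gamma\ge1$ and $H=1/(1-\lambda)\ge16R\gamma2^h$. A descent in $\G(1,h,\lambda)$ with factors in $[1/R,1]$ has at least $2^h-1$ segments if
\begin{enumerate}
\item[(a)] it starts with $\sigma_0$ at a solution that minimises $f_{\sigma_0}$, or
\item[(b)] it is $\gamma$-central and starts with an objective value of at least $1/(16R)$.
\end{enumerate}
\end{thm}

\begin{proof}
We have $\eta=0$, $T=2^h$, and $\lambda^{2h}\ge1-2h/H\ge1/2$. Put $\delta=1/(16R)$. We first find a point $y$ on the descent with $t(y)\ge T-1$, from which on the objective is at most $\delta$.

In case (a), the assumption of Theorem~\ref{thm:local} holds. By \eqref{eq:opt}, the starting point has $t=\lo(\sigma_0)\ge T-1$ and objective value at most $T/H\le\delta$, so we take it as $y$.

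In case (b), let $i$ be the first index with $f_{\sigma_i}(x_i)\le\delta$. If $f_{\sigma_i}(x_{i-1})\ge\delta$, let $y$ be a point of the $i$-th segment with $f_{\sigma_i}(y)=\delta$. Otherwise $i>1$, and we take $y=x_{i-1}$, where $f_{\sigma_{i-1}}(y)>\delta$. The centrality condition extends to whole segments by linearity. In either case, all offsets at $y$ are thus at least $\delta/\gamma$, and $t(y)\ge2H\delta/\gamma\ge T$.

On every segment from $y$ onwards, its strategy $\sigma$ satisfies $K_\sigma\le4R\delta=1/4$ at both ends. Round $t$ to a nearest integer, upwards in case of a tie. By Lemma~\ref{lem:round}(a), the rounded values at both ends lie in $I_\sigma$. By Lemma~\ref{lem:saw}, the minimum of $T$ and the rounded value falls by at most $1$ per segment. It is at least $T-1$ at $y$, and it is $0$ at the end of the descent.
\end{proof}

By Theorem~\ref{thm:correct}, case (b) applies to Algorithm~\ref{alg:ip}, with $R=2$ and $\gamma=n=6h+2$. Choosing $H=32(6h+2)2^h$ gives the following.

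\begin{cor}
For arbitrarily large $H$, there is a game with horizon $H$ and $O(\log H)$ vertices and edges on which Algorithm~\ref{alg:ip} almost surely makes $\Omega(H/\log H)$ switches. Every $n$-central descent with $R=2$ that starts with an objective value of at least $1/32$ has $\Omega(H/\log H)$ segments on this game.
\end{cor}

\section{Discussion}\label{sec:discuss}

Objective improvement has an inner point version that retains its symmetry and its constraint system. The expected number of switches is polynomial in the size of the graph and nearly linear in the horizon. No local update rule achieves this for the original algorithm from every initial strategy. This sets it apart from strategy improvement, where at most $n$ improving switches always suffice if one switches only to the edges of a fixed optimal strategy.

The games of Theorem~\ref{thm:descent} have descriptions of size polynomial in $h$ when $R$ and $\gamma$ are integers of polynomial bit length and $H=16R\gamma2^h$. The descents covered there can therefore not solve all discounted payoff games in polynomial time. The theorem does not apply to methods that take curved steps, or that choose factors whose ratio is comparable to the horizon. The latter seems a natural direction in which to look for a simple polynomial algorithm.

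Several questions remain. We do not know whether Algorithm~\ref{alg:ip} can be derandomised with a similar bound, or whether its dependence on $m$ and $n$ is tight. It is also open whether an exponential lower bound holds for the original algorithm when the initial strategy is chosen uniformly at random.

\begin{thebibliography}{ABGJ18}\small

\bibitem[ABGJ18]{ABGJ18} X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig. Log-barrier interior point methods are not strongly polynomial. \emph{SIAM J. Appl. Algebra Geom.} 2(1), 2018.

\bibitem[BCM+15]{BCM15} T.~Brunsch, K.~Cornelissen, B.~Manthey, H.~R\"oglin, and C.~R\"osner. Smoothed analysis of the successive shortest path algorithm. \emph{SIAM J. Comput.} 44(6), 2015.

\bibitem[Com26]{Com26} C.~Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.

\bibitem[DDS23]{DDS23} D.~Dell'Erba, A.~Dumas, and S.~Schewe. An objective improvement approach to solving discounted payoff games. \emph{GandALF}, 2023. arXiv:2310.01008.

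\bibitem[DDS26]{DDS26} D.~Dell'Erba, A.~Dumas, and S.~Schewe. An objective improvement approach to solving discounted payoff games. \emph{Log. Methods Comput. Sci.} 22(1:17), 2026. arXiv:2404.04124.

\bibitem[FJS10]{FJS10} J.~Fearnley, M.~Jurdzi\'nski, and R.~Savani. Linear complementarity algorithms for infinite games. \emph{SOFSEM}, 2010. arXiv:0909.5653.

\bibitem[HI13]{HI13} T.~D. Hansen and R.~Ibsen-Jensen. The complexity of interior point methods for solving discounted turn-based stochastic games. \emph{CiE}, 2013. arXiv:1304.1888.

\bibitem[HMZ13]{HMZ13} T.~D. Hansen, P.~B. Miltersen, and U.~Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. \emph{J. ACM} 60(1), 2013.

\bibitem[Jur98]{Jur98} M.~Jurdzi\'nski. Deciding the winner in parity games is in UP $\cap$ co-UP. \emph{Inf. Process. Lett.} 68(3), 1998.

\bibitem[Koz21]{Koz21} A.~Kozachinskiy. Polyhedral value iteration for discounted games and energy games. \emph{SODA}, 2021. arXiv:2007.08575.

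\bibitem[LS24]{LS24} B.~Loff and M.~Skomra. Smoothed analysis of deterministic discounted and mean-payoff games. \emph{ICALP}, 2024.

\bibitem[LXF26]{LXF26} T.~Lu, H.~Xiao, and Q.~Fang. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463, 2026.

\bibitem[NN94]{NN94} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem[Ope26]{Ope26} OpenAI. Strongly polynomial linear programming. Preprint, 2026. Cited as described in \cite{Com26,LXF26}.

\bibitem[Sha53]{Sha53} L.~S. Shapley. Stochastic games. \emph{Proc. Natl. Acad. Sci. USA} 39(10), 1953.

\bibitem[SLC26]{SLC26} \emph{Markov decision processes have exponential straight line complexity}. arXiv:2612.34243, 2026.

\bibitem[Ye11]{Ye11} Y.~Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. \emph{Math. Oper. Res.} 36(4), 2011.

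\bibitem[ZP96]{ZP96} U.~Zwick and M.~Paterson. The complexity of mean payoff games on graphs. \emph{Theor. Comput. Sci.} 158, 1996.

\end{thebibliography}
\end{document}
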